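# Corners in the Growth Rate of the Weight Distribution of Doubly-Generalized LDPC Codes: Sharp Thresholds and the Role of the Generator Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The growth rate of the average weight distribution of a doubly-generalized LDPC (D-GLDPC) ensemble is evaluated from a $4\times4$ polynomial system, whose positive solution has been stated to be unique. It is shown that uniqueness can fail and that the growth rate can have corners. The variable node sets which give uniqueness for every choice of check nodes are characterized by a variance inequality. For LDPC ensembles with check degrees at least 3, confining the variable degrees to $[\ell,L]$ guarantees an analytic growth rate if and only if $\sqrt L-\sqrt\ell\le\sqrt2$; the converse uses large check degrees. With arbitrary check codes the sharp constant is $1$. The generator matrices alone can create a corner. Single parity-check variable nodes in systematic form never produce one, whereas in antisystematic form, with $(7,4)$ Hamming check nodes, they produce one for every odd length $q\ge31$.

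## I. Introduction

Doubly-generalized LDPC codes [1] extend Gallager's construction [2] by allowing any linear block code at each variable node (VN) and each check node (CN). The transmitted bits are the local information bits of the VNs. The weight distribution therefore depends on the VN generator matrices as well as on the local codes and the Tanner graph.

The standard asymptotic description of this distribution is its growth rate $G(\alpha)$, introduced in [2] and computed for irregular LDPC ensembles in [3]–[5]. Single parity-check (SPC) VNs in several representations were studied in [6]. For general D-GLDPC ensembles, Flanagan, Paolini, Chiani and Fossorier [7] reduced the evaluation of $G$ to four equations in four unknowns. Both [7, Theorem 1] and its journal version [8, Theorem 3.1] state that the positive solution is unique, and [8, Lemma 3.3] deduces a formula for $G'$.

Uniqueness is immediate when all VNs are repetition codes of one length [8, Theorem 4.2]. In general, however, the system only expresses stationarity with respect to the number of edges carrying a 1, and the function being maximized need not be concave. Two families of codewords with the same weight may then compete. This raises the question of which component codes guarantee a smooth growth rate.

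Multiple solutions are familiar in a different setting, where the multiplier conjugate to the weight is fixed and the weight is free. They occur even for regular LDPC ensembles, whose growth rate is analytic but not concave [9]. Here the weight itself is fixed. The corresponding phenomenon in physics is a microcanonical first-order transition [10]. We know of no earlier criterion for it in code ensembles.

In this paper, we characterize the VN sets for which the solution is unique whatever the CNs are. We also find the exact range of VN degrees that excludes corners, both for LDPC and for generalized LDPC (GLDPC) ensembles. Finally, we show that a change of generator matrix can create a corner, and that following a solution continuously from zero weight can overestimate the ensemble minimum distance by an unbounded factor. All results concern the ensemble average.

## II. Preliminaries and Notation

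We use the ensembles of [7]. A VN of type $t$ has length $q_t$, dimension $k_t$ and input-output weight enumerator $B^{(t)}(x,y)=\sum B^{(t)}_{u,v}x^uy^v$. A CN of type $t$ has length $s_t$ and weight enumerator $A^{(t)}(z)=\sum A^{(t)}_uz^u$. A *VN set* or *CN set* is a finite list of types with positive edge fractions $\lambda_t$ or $\rho_t$. As in [8], all local codes are binary, have minimum distance at least 2, and have no identically zero coordinate. Logarithms are natural, and $h$ is the binary entropy function.

With $n$ VNs, and $N_w$ codewords of weight $w$, let
$$G(\alpha)=\lim\frac1n\log\mathbb E N_{\alpha n},\qquad \alpha^*=\inf\{\alpha>0:G(\alpha)\ge0\},$$
the limit being over those $n$ for which the expectation is positive. We normalize by the number of edges. With $\int\lambda=\sum_t\lambda_t/q_t$, put $a=\alpha\int\lambda$ and $g(a)=G(\alpha)\int\lambda$.

Write $x=e^\xi$, $y=e^\eta$, $z=e^\zeta$ and
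$$P(\xi,\eta)=\sum_t\frac{\lambda_t}{q_t}\log B^{(t)}(x,y),\qquad Q(\zeta)=\sum_t\frac{\rho_t}{s_t}\log A^{(t)}(z).$$
Denoting partial derivatives by subscripts, the system of [7] reads
$$P_\xi=a,\qquad P_\eta=b,\qquad Q'=b,\qquad yz=\frac b{1-b}.\tag{1}$$
Here $b$ is the fraction of edges carrying a 1. A *solution* always means a positive solution $(x,y,z,b)$. The value assigned to it in [7] is
$$\Phi=P-a\log x+Q+\log(1-b).\tag{2}$$

Let $\Pi$ be the Minkowski sum of the Newton polygons of the $B^{(t)}$, scaled by $\lambda_t/q_t$. Put
$$b_{\max}=\sum_t\frac{\rho_t}{s_t}\deg A^{(t)},\qquad \mathcal D=\{(a,b)\in\Pi:b\le b_{\max}\}.$$
The enumeration in [7, Section IV], with the split of weights among types optimized out, gives
$$g(a)=\max_{b:\,(a,b)\in\mathcal D}S(a,b),\tag{3}$$
$$S(a,b)=\inf_{\xi,\eta}\,[P-a\xi-b\eta]+\inf_\zeta\,[Q-b\zeta]-h(b).$$
This formula does not depend on uniqueness in (1). We use it to extend $g$ to real weights and real edge fractions.

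Let $a_{\max}$ be the largest abscissa in $\mathcal D$. Call $a$ *admissible* if $0<a<a_{\max}$ and $(a,1)\notin\mathcal D$. The last condition excludes at most one value, the weight of the word that puts a 1 on every edge. It excludes nothing in Theorems 2 and 3 below, where this word is either absent or of maximal weight. A *corner* is a point at which the lower right derivative of $g$ exceeds its upper left derivative.

Let $(U_t,W_t)$ take the value $(u,v)$ with probability proportional to $B^{(t)}_{u,v}x^uy^v$. Let $Z_t$ take the value $u$ with probability proportional to $A^{(t)}_uz^u$. The first and second derivatives of $P$ and $Q$ are weighted sums of the means and covariances of these variables. Define
$$\kappa_v(x,y)=\frac{\min_\theta\sum_t\frac{\lambda_t}{q_t}\operatorname{Var}(W_t-\theta U_t)}{P_\eta(1-P_\eta)},\qquad \kappa_c(z)=\frac{Q''}{Q'(1-Q')}.\tag{4}$$
The numerator of $\kappa_v$ equals $P_{\eta\eta}-P_{\xi\eta}^2/P_{\xi\xi}$. Also, $\kappa_c$ is the derivative of $\log(Q'/(1-Q'))$ with respect to $\zeta$.

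An SPC VN of length $q=k+1$ is *systematic* if its generator matrix is $[I\mid\mathbf 1]$. For odd $q$ it is *antisystematic* [6] if the matrix is $[J+I\mid\mathbf 1]$, where $J$ is the $k\times k$ all-ones matrix.

## III. Smoothness of the Growth Rate of Irregular D-GLDPC Code Ensembles

Fix a VN set. Given $x,y>0$, put $b=P_\eta$ and $z=b/((1-b)y)$. Call $(x,y)$ *attainable* if
$$y<1\text{ and }z<1,\qquad\text{or}\qquad y=z=1,\qquad\text{or}\qquad z>1\text{ and }b>\tfrac12 .$$
We shall see that these are exactly the pairs occurring in a solution for some CN set.

**Theorem 1.** *For a fixed VN set, the following are equivalent.*

1. *For every CN set (with no restriction on the design rate) and every admissible $a$, system (1) has exactly one solution.*
2. *$\kappa_v(x,y)\le1$ at every attainable pair.*

*When they hold, $g$ is real-analytic at all admissible points, for every CN set.*

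For repetition VNs there are explicit thresholds.

**Theorem 2.** *Let $2\le\ell<L$ be integers, and let all VNs be repetition codes with degrees in $[\ell,L]$.*

*(a) Suppose that $\sqrt L-\sqrt\ell\le\sqrt2$ and that the CNs are SPC codes of lengths at least 3. Then the solution is unique and $g$ is analytic throughout $(0,a_{\max})$.*

*(b) Suppose that integers $\ell=d_0<\dots<d_m=L$ satisfy $\sqrt{d_i}-\sqrt{d_{i-1}}>\sqrt2$ for all $i$. Then there is a VN set with these degrees such that, for all large $s$, the LDPC ensemble with check degree $s$ has at least $m$ corners.*

*(c) If $\sqrt L-\sqrt\ell\le1$, the conclusion of (a) holds for every CN set. If $\sqrt L-\sqrt\ell>1$, some ensemble of positive design rate with VN degrees $\ell$ and $L$ has a corner.*

The case $m=1$ of (b) shows that (a) is sharp. For minimum degrees $2$, $3$ and $4$, the largest values of $L$ that exclude corners in LDPC ensembles are $8$, $9$ and $11$.

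The last theorem compares generator matrices of the same local code.

**Theorem 3.**

*(a) If all VNs are systematic SPC codes, of any lengths, then for every CN set the solution is unique and $g$ is analytic throughout $(0,a_{\max})$.*

*(b) If all VNs are antisystematic SPC codes of odd length $q=k+1\ge31$, and all CNs are $(7,4)$ Hamming codes, then $g$ has a corner.*

*(c) For the ensembles in (b) with $k$ sufficiently large, $0<\alpha^*\le128/k^2$. Nevertheless, there is a continuous curve of solutions, covering every weight $0<\alpha\le1/(600k)$, along which $\Phi<0$. This curve contains the maximizing solutions for all sufficiently small $\alpha$.*

The theorems are proved in Section IV.

## IV. Proof of the Main Results

### A. Solutions as stationary points

Call a solution *concave* if $1/\kappa_v+1/\kappa_c>1$, with $1/0=\infty$. Call it *convex* if $1/\kappa_v+1/\kappa_c<1$.

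**Lemma 1.** *Let $a$ be admissible.*

*(i) Every maximizer in (3) comes from a solution that is not convex, and $g(a)$ is the largest value of $\Phi$ over all solutions.*

*(ii) If some solution is convex, there are at least three solutions.*

*(iii) If every solution is concave, there is exactly one, and $g$ is analytic at $a$.*

*Proof.* Suppose first that $\Pi$ is a segment, of slope $\theta$. Then $\kappa_v=0$ and $b=\theta a$. The equations determine $z$, $y$ and $x$ successively and analytically, and $S=\Phi$. All claims follow.

Otherwise $P$ has positive definite Hessian. By the standard theory of finite exponential families [11], $\nabla P$ is an analytic diffeomorphism of $\mathbb R^2$ onto the interior of $\Pi$. Likewise $Q'$ maps $\mathbb R$ onto $(0,b_{\max})$. Each infimum in $S$ is an upper semicontinuous concave function on a polygon or an interval, so $S$ is continuous on $\mathcal D$.

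The section of $\mathcal D$ at $a$ is an interval $[b_-,b_+]$ with $0<b_-<b_+<1$. In its interior, the first three equations of (1) define $\xi,\eta,\zeta$ as functions of $(a,b)$. Both $\eta$ and $\zeta$ increase with $b$. Differentiation gives
$$S_a=-\xi,\qquad S_b=\log\frac{b}{(1-b)yz},\tag{5}$$
$$S_{bb}=\frac{1-1/\kappa_v-1/\kappa_c}{b(1-b)},\qquad S_{ab}=\frac{P_{\xi\eta}}{\det\nabla^2P}.\tag{6}$$
Thus the solutions are the zeros of $S_b$, and substitution shows that $S=\Phi$ at each of them.

As $b\downarrow b_-$, the point $(a,b)$ approaches $\partial\Pi$, so $(\xi,\eta)$ leaves every compact set. If $\eta$ stayed bounded, then along a subsequence $P_\xi$ would tend to $0$ or to $\sum_t\lambda_tk_t/q_t\ge a_{\max}$. This contradicts $P_\xi=a$. Hence $\eta\to-\infty$ and $S_b\to+\infty$.

As $b\uparrow b_+$, either $\eta\to+\infty$ by the same argument, or $b_+=b_{\max}$ and $\zeta\to+\infty$. Hence $S_b\to-\infty$.

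All maximizers are therefore interior, and (6) gives (i). A zero of $S_b$ with positive derivative has another zero on each side, which gives (ii). If every zero has negative derivative, there is only one. The maximizers for nearby weights then lie near this zero, and the analytic implicit function theorem gives (iii). ∎

A convex solution is a simple zero of $S_b$, so it survives small changes of $a$ and of the edge fractions. In particular, the fractions constructed below may be taken rational.

**Lemma 2.** *Suppose that $\Pi$ has nonempty interior and that every solution with $b=b_0$, for any $a$, is convex. Let $[a_1,a_2]$ consist of admissible points. Suppose that (3) has a maximizer $b\le b_0$ at $a_1$ and a maximizer $b\ge b_0$ at $a_2$. Then some $a_c\in[a_1,a_2]$ has maximizers $b'<b_0<b''$. If $P_{\xi\eta}>0$ along $\{a_c\}\times[b',b'']$, then $a_c$ is a corner.*

*Proof.* Consider the points of $[a_1,a_2]$ with a maximizer at most $b_0$, and those with a maximizer at least $b_0$. These two sets are closed and nonempty, and they cover the interval. They therefore share a point $a_c$. By Lemma 1(i), $b_0$ is not a maximizer, so $b'<b_0<b''$.

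Near $a_c$, the function $g$ dominates both $S(\cdot,b')$ and $S(\cdot,b'')$, with equality at $a_c$. Its upper left derivative is thus at most $S_a(a_c,b')$, and its lower right derivative is at least $S_a(a_c,b'')$. By (6), the latter number is strictly larger. ∎

### B. Arbitrary check node sets

For a code $\mathcal C$ of length $s$ and redundancy $r$, the MacWilliams identity for cosets [12] states that
$$\sum_{c\in v+\mathcal C}z^{|c|}=2^{-r}(1+z)^s\sum_{u\in\mathcal C^\perp}(-1)^{u\cdot v}\Big(\frac{1-z}{1+z}\Big)^{|u|}.\tag{7}$$
For $0<z<1$ it has three consequences. First, $A(z)\ge2^{-r}(1+z)^s$. Second, no coset sum exceeds $A(z)$. Third, $A(z)/(1+z)^s$ has negative derivative if $r\ge1$.

**Lemma 3.** *There is a CN set with $Q'(\log z)=b$ if and only if*
$$z<1,\ 0<b<\frac z{1+z},\qquad\text{or}\qquad z=1,\ b=\tfrac12,\qquad\text{or}\qquad z>1,\ \tfrac12<b<1.$$
*In each case the CN set can be chosen with $\kappa_c(z)$ arbitrarily large.*

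*Proof.* The function $Q'$ is strictly increasing, and $Q'(0)=1/2$ because no coordinate is identically zero. The third consequence of (7) gives $Q'<z/(1+z)$ for $z<1$. This proves necessity.

For the converse, note that $Q'$ and $Q''$ are the $\rho$-averages of $\mathbb EZ_t/s_t$ and $\operatorname{Var}Z_t/s_t$. If $z=1$, a repetition code has $\operatorname{Var}Z/s=s/4$, which suffices.

Let $z\ne1$ and let the length tend to infinity. If $z<1$, then $\mathbb EZ/s$ tends to $0$ for repetition codes and to $z/(1+z)$ for SPC codes. If $z>1$, it tends to $1/2$ for simplex codes and to $1$ for repetition codes. So $b$ lies strictly between the normalized means of two fixed codes. For any sufficiently small $\varepsilon>0$, an arbitrary third code may be given edge fraction $\varepsilon$, and the remainder divided between these two so that $Q'=b$.

It remains to find codes with $\operatorname{Var}Z/s$ unbounded. We use codes containing the all-ones word. Their variance is the same at $z$ and at $1/z$, so assume $z<1$.

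Take a narrow-sense primitive BCH code of length $s$ and designed distance $d=\lceil s^{2/3}\rceil$. It contains $\mathbf 1$ and has redundancy at most $d\log_2(s+1)=o(s)$ [12]. Hence $A(z)\to\infty$. Descend from this code to $\{\mathbf 0,\mathbf 1\}$ through subcodes of index two. Each step divides $A(z)$ by at most 2, and the final value is $1+z^s<2$. Some code in the chain therefore has $2\le A(z)<4$.

For that code, $Z=0$ with probability in $(1/4,1/2]$, and otherwise $Z\ge d$. Thus $\operatorname{Var}Z/s\ge3d^2/(16s)\to\infty$. ∎

*Proof of Theorem 1.* When $yz=b/(1-b)$, the inequality $b<z/(1+z)$ is equivalent to $y<1$. By Lemma 3, every solution therefore has $(x,y)$ attainable. If condition 2 holds, every solution is concave, and Lemma 1(iii) applies.

If $\kappa_v>1$ at an attainable pair, Lemma 3 extends this pair to a solution with $1/\kappa_c<1-1/\kappa_v$. This solution is convex, and $(a,b)$ is interior to $\mathcal D$. After a small change of $a$, if necessary, $a$ is admissible. Lemma 1(ii) then gives at least three solutions. ∎

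### C. Repetition variable nodes

Let $\lambda_d$ be the edge fraction of degree $d$, and put
$$\omega_d=\frac{\lambda_d}d,\qquad p_d=\frac{xy^d}{1+xy^d},\qquad \Delta=\sqrt L-\sqrt\ell .$$
Then $b=P_\eta=\sum\lambda_dp_d$.

Take $\theta=\sqrt{\ell L}$. The function $\sqrt d-\theta/\sqrt d$ increases from $-\Delta$ to $\Delta$ on $[\ell,L]$, so $(d-\theta)^2\le\Delta^2d$. (The constant $\Delta^2$ is that of the Shisha–Mond inequality [13].) By concavity of $p(1-p)$,
$$\sum_d\omega_d(d-\theta)^2p_d(1-p_d)\le\Delta^2\sum_d\lambda_dp_d(1-p_d)\le\Delta^2b(1-b).$$
Hence
$$\kappa_v\le\Delta^2.\tag{8}$$

*Proof of Theorem 2(a).* We use the classical representation of a distribution with a real-rooted generating function as a sum of independent Bernoulli variables [14].

An SPC code has $A(z)=\frac12[(1+z)^s+(1-z)^s]$, whose zeros are simple and purely imaginary. Thus $A(z)=\prod_{j\le s/2}(1+c_jz^2)$ with distinct $c_j>0$. Accordingly, $Z$ is twice a sum of independent Bernoulli variables with means $\pi_j=c_jz^2/(1+c_jz^2)$.

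List each $\pi_j$ twice, and append a zero if $s$ is odd. These $s$ numbers are not all equal when $s\ge3$. Over this list, $\mathbb EZ=\sum\pi$ and $\operatorname{Var}Z=2\sum\pi(1-\pi)$. Averaging over CN types and using strict concavity gives $\kappa_c<2$.

By (8), $\kappa_v\le2$. Every solution is therefore concave, and Lemma 1(iii) applies. ∎

**Lemma 4.** *For repetition VNs and any CN set, a convex solution with $b=b_0$ forces a corner in $[b_0/L,\,b_0/\ell]$.*

*Proof.* We have $P_{\xi\eta}=\sum\lambda_dp_d(1-p_d)>0$ everywhere. So $b_0$ determines $z$, then $y$, then $x$, and the given solution is the only one with $b=b_0$.

On $\Pi$ we have $\ell a\le b\le La$. The lower boundary of $\Pi$ increases continuously and strictly from $0$ to $1$, and reaches $b_{\max}>b_0$ at $a_{\max}$. Hence all feasible $b$ lie below $b_0$ for small $a$, and above $b_0$ for $a$ near $a_{\max}$. Lemma 2 gives a corner $a_c$ with $\ell a_c\le b'<b_0<b''\le La_c$. ∎

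Let $\nu(y)$ be the ratio of variance to mean for the distribution on degrees proportional to $\omega_dy^d$. From (4),
$$\kappa_v(x,y)\to\nu(y)\qquad(x\to0).\tag{9}$$
A distribution on two degrees $d<d'$, with masses in the ratio $\sqrt{d'}:\sqrt d$, has mean $\mu=\sqrt{dd'}$ and variance $(d'-\mu)(\mu-d)$. Its ratio of variance to mean is therefore
$$(\sqrt{d'}-\sqrt d)^2.\tag{10}$$

We also need the following identity. For an SPC code of length $s$ and $0<z<1$, the normalized mean $b=\mathbb EZ/s$ satisfies
$$\frac b{1-b}=z\tanh\big((s-1)\operatorname{artanh}z\big).\tag{11}$$

*Proof of Theorem 2(b).* Fix a VN set and $y\in(0,1)$. Define $z$ by $(s-1)\operatorname{artanh}z=\operatorname{artanh}y$, put $b=yz/(1+yz)$, and solve $P_\eta=b$ for $x$. By (11), this is a solution for $a=P_\xi$, and
$$\kappa_c=1+\frac{(s-1)z(1-y^2)}{y(1-z^2)}.\tag{12}$$
As $s\to\infty$ we have $sb\to y\operatorname{artanh}y$ and $x\to0$. Consequently
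$$\kappa_v\to\nu(y),\qquad \kappa_c\to\kappa_\infty(y):=1+\frac{(1-y^2)\operatorname{artanh}y}{y}.$$
Note that $\kappa_\infty(y)\to2$ as $y\to0$.

Now put $y_i=\varepsilon^{m+1-i}$ for $1\le i\le m$, and choose the VN set by
$$\frac{\omega_{d_{i-1}}}{\omega_{d_i}}=\sqrt{\frac{d_i}{d_{i-1}}}\;y_i^{\,d_i-d_{i-1}}.$$
At $y=y_i$, the ratio of the mass of $d_j$ to that of $d_{j-1}$ is
$$\sqrt{d_{j-1}/d_j}\;\varepsilon^{(j-i)(d_j-d_{j-1})}.$$
As $\varepsilon\to0$, the distribution therefore concentrates on $d_{i-1}$ and $d_i$. By (10), $\nu(y_i)\to(\sqrt{d_i}-\sqrt{d_{i-1}})^2>2$.

Fix $\varepsilon$ so small that $\varepsilon^{-2}>L/\ell$ and $1/\nu(y_i)+1/\kappa_\infty(y_i)<1$ for every $i$. For large $s$ we obtain $m$ convex solutions. Their edge weights satisfy $b_{i+1}/b_i>L/\ell$, since the limit of this ratio is at least $\varepsilon^{-2}$. The intervals in Lemma 4 are disjoint, so they contain $m$ distinct corners. ∎

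*Proof of Theorem 2(c).* If $\Delta\le1$, apply (8) and Theorem 1.

If $\Delta>1$, take $\omega_\ell/\omega_L=2^{\ell-L}\sqrt{L/\ell}$ and $y=1/2$. As $x\to0$ we have $z\to0$, and $\kappa_v\to\Delta^2$ by (9) and (10). For small $x$ the pair is thus attainable with $\kappa_v>1$. Lemmas 3 and 4 give a corner.

To make the design rate positive, replace the repetition code in the proof of Lemma 3 by a Gilbert–Varshamov code of length $s$, distance at least $3zs$ and rate at least $1-h(3z)/\log2-o(1)$. Since $\binom swz^w\le(esz/w)^w$, it has
$$\mathbb EZ\le s^2(e/3)^{3zs}\to0,$$
so it serves the same purpose. Any zero coordinates may be deleted. By taking $z$ and the fraction $\varepsilon$ small and the codes long, we make the CN redundancy per edge less than $1/L\le\int\lambda$. The design rate is then positive. ∎

### D. Single parity-check variable nodes

*Proof of Theorem 3(a).* In systematic form, $W_t-U_t$ is the parity bit. Its variance is at most the sum of the variances of all $q_t$ local code bits. By concavity of $p(1-p)$, the edge average of these variances is at most $b(1-b)$. Taking $\theta=1$ in (4) gives $\kappa_v\le1$, and Theorem 1 applies. ∎

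For the remaining parts, we record the properties of the two local codes.

For the Hamming code, $A(z)=1+7z^3+7z^4+z^7$. The last two equations of (1) give
$$y=f(z):=z^2\,\frac{3-2z+z^2}{1-2z+3z^2}.$$
The derivative of the fraction has numerator $4(1-4z+z^2)$. Since $\kappa_c=1+zf'/f$, we obtain
$$3z^2<f(z)<4z^2\quad\text{and}\quad\kappa_c>3\qquad(0<z\le\tfrac18).\tag{13}$$

At an antisystematic VN, an input of weight $u$ has output weight $u$ if $u$ is even, and $q-u$ if $u$ is odd. In particular, the outputs of weight 2 come from the $\binom k2$ inputs of weight 2 and the $k$ inputs of weight $k-1$. Moreover,
$$2a/k\le b\le ka\quad\text{on }\Pi,\tag{14}$$
and $\mathbb EU=qa=\alpha$, $\mathbb EW=qb$. Since $W\ge2$ whenever $U>0$,
$$qP_{\xi\eta}=\operatorname{Cov}(U,W)\ge(2-qb)\,\mathbb EU>0\qquad\text{if }b<2/q.\tag{15}$$
For fixed $y$, the function $\xi\mapsto P_\eta$ thus has positive derivative wherever its value is below $2/q$. It takes each such value at most once. Hence each $b<2/q$ occurs in at most one solution, even when $a$ is allowed to vary.

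Finally, at $x=1$ the output weight has the distribution of an ordinary SPC code. By (11), $b=P_\eta$ then satisfies
$$\frac b{1-b}=y\tanh(k\operatorname{artanh}y)\le ky^2\qquad(0<y<1).\tag{16}$$

*Proof of Theorem 3(b).* We construct a convex solution with $x=1$. The function $\tanh(k\operatorname{artanh}f(z))-z$ is negative for small $z>0$. At $z=1/(2k)$ it is at least $\tanh(3/(4k))-1/(2k)>0$. By (13) and (16), a zero between these points gives a solution with
$$x=1,\qquad z<\frac1{2k},\qquad y<\frac1{k^2},\qquad b_0<\min\Big\{\frac1{2k^3},\,ky^2\Big\}.$$

Write $B=B(1,y)$. The values $(0,0)$, $(2,2)$ and $(k-1,2)$ of $(U,W)$ have probabilities $1/B$, $\binom k2y^2/B$ and $ky^2/B$. For any $\theta$ and $\mu$, let $X_0,X_1,X_2$ be the corresponding values of $W-\theta U-\mu$. Then
$$(k-3)X_0-(k-1)X_1+2X_2=-2(k-3).$$
Taking $\mu$ to be the mean and applying the Cauchy–Schwarz inequality, we get
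$$\operatorname{Var}(W-\theta U)\ge\frac{4(k-3)^2}{B\,[(k-3)^2+2q/(ky^2)]}.$$
Divide by $qb_0(1-b_0)\le qky^2$, and use $B\le\cosh(qy)\le e^{q^2y^2/2}$. This gives
$$\kappa_v\ge\frac{2(1-4/q)^2}{B\,(1+q^2y^2/2)}\ge2\Big(1-\frac4q\Big)^2e^{-q^2y^2}.$$
For $q\ge31$ we have $qy<31/900$, so $\kappa_v>1.51$. Since $\kappa_c>3$, the solution is convex.

Apply Lemma 2 with $a_1=b_0/k$ and $a_2=kb_0/2<a_{\max}=k/q$. The endpoint conditions follow from (14). For $a\le a_2$, every feasible $b$ is at most $k^2b_0/2<2/q$. Hence (15) supplies the required positivity. ∎

*Proof of Theorem 3(c).* We first construct the curve. For $0<z\le1/(8k)$, put $y=f(z)$ and $b=yz/(1+yz)<2/q$. At $x=1$, (13) and (16) give
$$P_\eta\le ky^2\le yz/2<b.$$
As $x\to\infty$ we have $P_\eta\to k/q$. So there is a unique solution with this $z$, and it has $x>1$. By (15) it depends continuously on $z$, and by (14) its weight tends to zero with $z$.

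The local minimum distances give $qb\ge2(1-1/B)$ and $7b\ge3(1-1/A)$, where $B=B(x,y)$ and $A=A(z)$. Since $x>1$, (2) yields
$$\Phi\le-\frac1q\log\Big(1-\frac{qb}2\Big)-\frac17\log\Big(1-\frac{7b}3\Big)-b\le1.1\Big(\frac b2+\frac b3\Big)-b<0.$$
Here we used $-\log(1-t)\le1.1t$ for $0\le t\le1/11$.

For small $a$, every solution has small $b$ by (14), and therefore lies on this curve. Lemma 1(i) now shows that $\alpha^*>0$.

Next consider the endpoint $z=1/(8k)$ as $k\to\infty$. There
$$y\sim\frac3{64k^2},\qquad qb\sim\frac3{512k^2},\qquad B=1+O(k^{-2}).$$
From $kx^{k-1}y^2\le B-1$ we get $x^{k-1}=O(k)$, so $x\to1$. Inputs of even weight contribute
$$(1+o(1))k^2y^2=(3/8+o(1))\,qb$$
to $\mathbb EW$. Inputs of odd weight with output weight at least 4 contribute $O(x^kk^3y^4)=O(k^{-4})$. The rest of $\mathbb EW=qb$ comes from inputs of weight $k-1$, which must therefore have probability $(5/16+o(1))qb$. For large $k$,
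$$\alpha=\mathbb EU\ge\frac{15/8192+o(1)}{k}>\frac1{600k}.$$
By continuity the curve covers the stated range.

It remains to bound $\alpha^*$. Put $b=64/k^3$ and $x=1$. Choose $y$ and $z$ so that $P_\eta=Q'=b$, and let $a=P_\xi$. Then $y\sim8/k^2$ and $z\sim4/(3^{1/3}k)$. Using $P,Q\ge0$ and $h(b)\le b\log(e/b)$, we get
$$g(a)\ge S(a,b)\ge b\log\frac{b}{eyz}=b\Big(\log\frac{2\cdot3^{1/3}}e+o(1)\Big)>0.$$
Each input bit is the sum of two output bits. At $x=1$, each output bit equals 1 with probability $b$. Hence $\alpha^*\le\mathbb EU\le2kb=128/k^2$. ∎

## V. Examples

The following examples show that multiple solutions also occur at moderate rates and with short local codes. The numbers are rounded evaluations of the formulas above.

**Ensemble 1.** Take the rate-$1/2$ LDPC ensemble with check degree 12, in which 95% of the VNs have degree 3 and 5% have degree 63. The choice $z=1/5$ gives the solution
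$$y=\frac{3^{11}-2^{11}}{3^{11}+2^{11}},\qquad b\approx0.1635,\qquad x\approx0.370,\qquad\alpha\approx0.248.$$
By (4) and (12), $\kappa_v\approx15.7$ and $\kappa_c\approx1.106$, so $1/\kappa_v+1/\kappa_c\approx0.968$. The solution is convex. The system therefore has at least three solutions at this weight, and $G$ has a corner by Lemma 4.

**Ensemble 2.** The examples in [6], [7] use SPC VNs of length 7 with $(7,4)$ Hamming CNs. Take instead antisystematic VNs of length 9 with the same Hamming CNs. The design rate is $29/56$.

The pair $(x,y)=(1/10,2)$ gives $\alpha\approx1.036$ and $b\approx0.877$. Since $Q'(\log3)=2592/2944>0.88$, the corresponding $z$ is less than 3. Thus $yz<6<b/(1-b)$, and $S_b>0$ by (5).

At the same weight, $y=1$ makes the input bits independent with mean below $1/2$, and hence gives $b<1/2$. So $b=1/2$ requires $y>1$ and $z=1$, and there $S_b<0$. Together with the endpoint limits in the proof of Lemma 1, these signs give at least three solutions.

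## VI. Conclusion

The $4\times4$ system gives the growth rate at every admissible weight, provided that its value is maximized over all positive solutions. We have characterized the VN sets for which there is always just one solution. For repetition VNs, the sharp bound on $\sqrt L-\sqrt\ell$ that guarantees smoothness is $\sqrt2$ with SPC checks and $1$ with arbitrary checks. For SPC VNs, smoothness depends on the generator matrix. Whether the corners persist in the weight distribution of a typical code is not decided here.
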